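# Finite termination of conjugate gradient methods beyond quadratics: a new class of functions and a nonlinear Faber–Manteuffel theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified secant equations use function values to adapt conjugate gradient methods to nonquadratic objectives. We ask when such a correction can be exact, so that every iterate minimizes the objective over the directions of all earlier gradients. Call a differentiable convex function with compact level sets *biradial* if, for one symmetric matrix $B$, the error $x-x^*$ is always a linear combination of $\nabla f(x)$ and $B\nabla f(x)$. With exact line searches, a rescaled Fletcher–Reeves formula is exact on every biradial function and stops within $n$ steps. On a nonquadratic subclass the classical formulas do so unchanged. Our main theorem is the converse. Let $f$ be analytic with positive definite Hessian, and let the Hessian at the minimizer have at least three distinct eigenvalues. Then exact scalars exist for all nearby starting points only if $f$ is biradial. For analytic functions with positive definite Hessian we also determine, up to a constant factor, how many vectors a method with exact subspace searches must store to terminate in $n$ steps under every preconditioner.

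*Keywords:* Conjugate gradient methods; Modified secant equation; Finite termination; Short recurrences; Convex conjugate

## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in\Omega\},\tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is open and convex, and $f$ is convex with gradient $g$ and minimizer $x^*$. A spectral conjugate gradient method [1] has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-\frac1{\delta_k}g_k+\beta_kd_{k-1}.\tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel [2], Fletcher–Reeves [3] and Polak–Ribière [4] methods take $\delta_k=1$ and

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

On a strictly convex quadratic, with exact line searches, these methods have the property that

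$$x_k\ \text{ minimizes } f \text{ on }\ V_k=x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}.\tag{1.3}$$

We call iterates satisfying (1.3) *optimal*. Their gradients are mutually orthogonal, so they reach $x^*$ within $n$ steps. They also attain the best possible worst-case rate on smooth convex functions [5]. For general $f$ the classical methods lose (1.3). Locally they retain $n$-step quadratic convergence when restarted [6], but they can be as slow as steepest descent [7].

Attempts to repair this loss fall into two groups. The first corrects $y_{k-1}$ by function values, through the modified secant equations of Zhang, Deng and Chen [8] and Babaie-Kafaki et al. [9]. Livieris and Pintelas [10] built a class of descent spectral methods on this correction, motivated by its more accurate estimate of the curvature. They left other choices of the spectral coefficient for future work.

The second group seeks larger model classes on which termination survives. Fried [11], Boland et al. [12] and Abaffy and Sloboda [13] treated *extended quadratics* $F(q(x))$, with $q$ quadratic and $F$ increasing. Davidon [14] introduced conic functions. Lukšan [15,16] gave modified finite algorithms for these and for *extended conic* functions $\Phi(q(x),\ell(x))$, with $\ell$ linear.

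Both groups lead to one question: *for which functions can any choice of the scalars in (1.2) restore (1.3)?* For linear systems the corresponding question was settled by Faber and Manteuffel [17], with an exception for matrices whose minimal polynomial has low degree. We know of no counterpart for nonquadratic minimization.

Under the assumptions stated in Section 2, we obtain three results.

1. With exact line searches, (1.3) can be restored on all *biradial* functions (Theorem 2.1). This class depends on an arbitrary function of two variables, and its level sets need not be ellipsoids. We have not found it in the conjugate gradient literature.
2. Suppose that $\nabla^2f(x^*)$ is positive definite with at least three distinct eigenvalues. Among analytic functions, only the biradial ones admit (1.3) from all starting points near $x^*$ (Theorem 3.2). For smooth functions we find the order at which (1.3) must fail (Theorem 3.1).
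3. Suppose that $n\ge3$ and that a formula with exact line searches must terminate in $n$ steps under every preconditioner. Among smooth functions with positive definite Hessian, only the extended quadratics remain. For analytic functions, $m$ stored vectors and exact subspace searches allow only functions of one quadratic and at most $7m$ linear forms (Theorem 4.1).

Section 2 presents the class and its method, and Section 3 proves the converse. Section 4 treats preconditioners and longer memory. Section 5 gives examples, and Section 6 concludes.

## 2. A conjugate gradient method for biradial functions

The modified secant equation of [8], with the vector parameter $s_{k-1}$ chosen in [10], replaces $y_{k-1}$ by

$$z_{k-1}=y_{k-1}+\frac{\theta_{k-1}}{\|s_{k-1}\|^2}s_{k-1},\qquad \theta_{k-1}=6(f_{k-1}-f_k)+3(g_k+g_{k-1})^Ts_{k-1}.$$

After an exact line search we have $g_k^Ts_{k-1}=0$, and so

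$$\frac{g_k^Tz_{k-1}}{d_{k-1}^Tz_{k-1}}=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ty_{k-1}+\theta_{k-1}}\,\beta_k^{HS}.\tag{2.1}$$

The correction therefore rescales the classical parameter. We look for functions on which a rescaling is exact.

**Assumption 1.** The function $f$ is convex and continuously differentiable on $\Omega$, and $\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact for each $x_0\in\Omega$.

**Assumption 2.** The function $f$ is of class $C^\infty$, and $\nabla^2f$ is positive definite on $\Omega$.

Assumption 1 is in force throughout, and minimization on a flat (an affine subspace) means minimization on its intersection with $\Omega$. Under Assumption 2, $g$ is a diffeomorphism onto an open set. Its inverse is the gradient of the convex conjugate $f^*$.

**Definition 2.1.** The function $f$ is *biradial* if there are a symmetric matrix $B$ and functions $a,b:\Omega\to\mathbb R$ such that

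$$x-x^*=a(x)Bg(x)+b(x)g(x),\qquad x\in\Omega.\tag{2.2}$$

By (2.2) the minimizer is unique. The name reflects the main case, in which the conjugate depends on two norms:

$$f^*(\gamma)=\gamma^Tx^*+\Phi(\gamma^TB\gamma,\ \gamma^T\gamma).\tag{2.3}$$

Extended quadratics have $b=0$. Writing $a_k=a(x_k)$, we propose

$$\beta_k=\frac{a_k}{a_{k-1}}\,\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{2.4}$$

For $b=0$ this is the scaling of [11,12]. The new point is that $b$ may be arbitrary.

**Algorithm 2.1.**

- Step 1: Given $x_0\in\Omega$, put $k=0$.
- Step 2: Stop if $g_k=0$.
- Step 3: Form $d_k$ from (1.2), with $\delta_k=1$ and $\beta_k$ from (2.4).
- Step 4: Let $x_{k+1}$ minimize $f$ on the line $x_k+\mathbb Rd_k$.
- Step 5: Increase $k$ by one and return to Step 2.

We also consider the *memory gradient method* of Miele and Cantrell [18]. It chooses the best scalars at each step: $x_{k+1}$ minimizes $f$ on $x_k+\operatorname{span}\{g_k,s_{k-1}\}$, with $s_{-1}=0$.

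**Theorem 2.1.** *Let $f$ be biradial.*

*(a) Algorithm 2.1 is well defined, its iterates are optimal, and it reaches $x^*$ within $n$ steps.*

*(b) If Assumption 2 holds, the memory gradient method produces the same iterates. They reach $x^*$ within $r$ steps, where $r$ is the number of distinct eigenvalues of $B$.*

**Proof.** Take $x^*=0$. If $g(x)\perp g(x')$, then (2.2) gives

$$a(x)\,g(x)^Tx'=a(x)a(x')\,g(x)^TBg(x')=a(x')\,g(x')^Tx.\tag{2.5}$$

Suppose that $x_0,\dots,x_k$ are optimal, that $g_k\neq0$, and that $a_0,\dots,a_{k-1}\ne0$. Then $g_0,\dots,g_k$ are orthogonal, and (2.4) gives

$$d_k=-g_k-a_k\|g_k\|^2\sum_{i<k}\frac{g_i}{a_i\|g_i\|^2}.$$

Let $\hat x$ minimize $f$ on $V_{k+1}$, and put $s=\hat x-x_k$. For $i\le k$ we have $g(\hat x)\perp x_i-\hat x$ and $g_k\perp x_i-x_k$. Hence (2.5) yields

$$a_ig_i^T\hat x=a(\hat x)g(\hat x)^T\hat x,\qquad a_ig_i^Tx_k=a_kg_k^Tx_k.$$

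The right sides do not depend on $i$, so $a_ig_i^Ts=a_kg_k^Ts$. Therefore

$$s=\sum_{i\le k}\frac{g_i^Ts}{\|g_i\|^2}g_i=-\frac{g_k^Ts}{\|g_k\|^2}\,d_k .$$

The search line contains $\hat x$, so $x_{k+1}$ is optimal. If $g_{k+1}\ne0$, then

$$0<g_{k+1}^Tx_{k+1}=g_{k+1}^Tx_k=a_k\,g_{k+1}^TBg_k,$$

so $a_k\neq0$. This completes the induction and proves (a).

The plane searched by the memory gradient method lies in $V_{k+1}$ and contains the search line. Under Assumption 2 minimizers on flats are unique, so the two methods agree.

Finally let $E=\operatorname{span}\{g_0,Bg_0,\dots\}$, so that $\dim E\le r$. By (2.2), the diffeomorphism $\nabla f^*$ maps $E\cap g(\Omega)$ onto $\{x\in E\cap\Omega\mid g(x)\in E\}$. This set is thus open in $E\cap\Omega$. It is also closed there and contains $x_0$, so it equals $E\cap\Omega$. All gradients of the run lie in $E$, and at most $r$ of them are nonzero. □

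**Remarks.** The directions satisfy $g_k^Td_k=-\|g_k\|^2$. When $a_k\ne0$, formula (2.4) is (2.1) with $\theta_{k-1}$ replaced by $(a_{k-1}/a_k-1)s_{k-1}^Ty_{k-1}$.

In the case (2.3) we have $a=2\Phi_1$ and $f=2(g^TBg)\Phi_1+2\|g\|^2\Phi_2-\Phi$, where subscripts denote partial derivatives. If $\Phi$ is smooth and $\Phi_1(0,0)\neq0$, the second equation determines $g^TBg$ from $f$ and $\|g\|$ near $x^*$. Then (2.4) needs only $\Phi$, function values and gradient norms. The memory gradient method does not even need $\Phi$.

## 3. The converse theorem

In this section Assumption 2 holds, $x^*=0$ and $f(0)=0$. We put $H=\nabla^2f(0)$ and $B=H^{-1}$, and we assume that $H$ has $r\ge3$ distinct eigenvalues $\lambda_1,\dots,\lambda_r$. Write

$$\mu(\gamma)=\gamma^TB\gamma,\qquad\nu(\gamma)=\gamma^T\gamma,\qquad f^*\sim\tfrac12\mu+h_3+h_4+\cdots,$$

where $h_D$ is the Taylor term of degree $D$ at $0$. A homogeneous polynomial is *admissible* if it is a polynomial in $\mu$ and $\nu$. In odd degree only $0$ is admissible.

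We first compute the effect of one Taylor term on the last iterate of the memory gradient method. This effect is a rational function of the initial gradient. Its complex poles then show that it vanishes only for admissible terms.

A *principal subspace* $E$ is spanned by $r$ unit eigenvectors of $H$, one for each eigenvalue. We use them as coordinates and write $\circ$ for the coordinatewise product. A vector $\gamma\in E$ is *full* if none of its coordinates vanishes.

The linear conjugate gradient method for $\frac12x^THx$, with a full initial gradient $g_0=\gamma$, stays in $E$ and stops exactly at step $r$. With $\tau_j=g_j^Tx_j$ and $\sigma_j=y_j^Ts_j=\tau_j-\tau_{j+1}$, it satisfies [2]

$$g_i^Tg_j=y_i^Ts_j=0\quad(i\ne j),\qquad g_i^Tx_j=\tau_{\max(i,j)},\tag{3.1}$$

$$\frac{s_j}{\sigma_j}-\frac{s_{j-1}}{\sigma_{j-1}}=-\frac{g_j}{\nu(g_j)},\qquad \frac{y_j}{\sigma_j}-\frac{y_{j-1}}{\sigma_{j-1}}=-\frac{Hg_j}{\nu(g_j)}\qquad(1\le j<r).\tag{3.2}$$

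Given a polynomial $h$, put $\rho_i=\nabla h(g_i)$ along this run and define

$$\omega_{ij}=y_i^T(\rho_{j+1}-\rho_j)-y_j^T(\rho_{i+1}-\rho_i)\qquad(0\le i<j<r),$$

$$C_{ij}=\frac{\omega_{ij}}{\sigma_j}-\frac{\omega_{i,j-1}}{\sigma_{j-1}}\quad(i\le j-2),\qquad T_h(\gamma)=\sum_{j=2}^{r-1}\sum_{i=0}^{j-2}C_{ij}\,\frac{y_i}{\sigma_i}\circ g_j.\tag{3.3}$$

**Lemma 3.1.** *The numbers $C_{ij}$ do not change if arbitrary multiples of $x_l$ and $g_l$ are added to each $\rho_l$. In particular, $T_h=0$ for admissible $h$.*

**Proof.** By (3.1), adding $a_lx_l$ to each $\rho_l$ adds $a_{i+1}-a_i$ to $\omega_{ij}/\sigma_j$, and this does not depend on $j$. Adding $b_lg_l$ leaves $\omega_{ij}$ unchanged: all new terms vanish if $j>i+1$, and the two nonzero ones cancel if $j=i+1$. □

The next lemma follows the loss of orthogonality through a three-term recurrence, in the manner of Paige's analysis of the Lanczos process [19].

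**Lemma 3.2.** *For small $\eta$, run the memory gradient method on the function whose conjugate is $\frac12\mu+\eta h$ on a large ball, starting from a full gradient $\gamma$. If the derivative of $g_r^Ts_i$ at $\eta=0$ vanishes for all $i<r$, then $T_h(\gamma)=0$.*

**Proof.** At $\eta=0$ the run is the linear one above. The iterates $x_0,\dots,x_r$ are smooth in $\eta$ by the implicit function theorem. A prime denotes the derivative at $\eta=0$, and undifferentiated quantities are evaluated there. Put

$$\phi_j=\sum_{i<j}(g_j^Ts_i)'\,\frac{y_i}{\sigma_i}\in E.$$

Then $\phi_j^Ts_i$ equals $(g_j^Ts_i)'$ for $i<j$ and vanishes for $i\ge j$. The plane search makes $g_j$ orthogonal to $s_{j-1}$ and $s_{j-2}$ for every $\eta$. Hence $\phi_j\in\operatorname{span}\{y_0,\dots,y_{j-3}\}$, and $\phi_1=\phi_2=0$.

Along the perturbed run, $x_i=Bg_i+\eta\nabla h(g_i)$. Since $B$ is symmetric,

$$(y_i^Ts_j)'=(y_j^Ts_i)'+\omega_{ij}=(\phi_{j+1}-\phi_j)^Ts_i+\omega_{ij}\qquad(i<j).\tag{3.4}$$

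Let $i\le j-2$. For every $\eta$ the step $s_j$ is a combination of $s_{j-1}$ and $g_j$, and both are orthogonal to $y_i$ at $\eta=0$. So (3.2) gives

$$\frac{(y_i^Ts_j)'}{\sigma_j}-\frac{(y_i^Ts_{j-1})'}{\sigma_{j-1}}=-\frac{(y_i^Tg_j)'}{\nu(g_j)}.\tag{3.5}$$

Likewise $y_i$ is always a combination of $s_0,\dots,s_{j-1}$, which are orthogonal to $g_j$ at $\eta=0$. Thus $(y_i^Tg_j)'=\phi_j^Ty_i=(H\phi_j)^Ts_i$. We claim that, for $2\le j<r$,

$$\frac{\phi_{j+1}-\phi_j}{\sigma_j}-\frac{\phi_j-\phi_{j-1}}{\sigma_{j-1}}+\frac{H\phi_j}{\nu(g_j)}=-\sum_{i\le j-2}C_{ij}\frac{y_i}{\sigma_i}.\tag{3.6}$$

By (3.4) and (3.5), both sides have the same inner product with $s_i$ for $i\le j-2$. Every term is orthogonal to $s_i$ for $i\ge j-1$. The $s_i$ form a basis of $E$, so (3.6) follows.

By (3.2), the vectors $g_j$ satisfy (3.6) with zero right side. Put $W_j=(\phi_{j+1}\circ g_j-\phi_j\circ g_{j+1})/\sigma_j$. Since $H$ is diagonal on $E$,

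$$W_j-W_{j-1}=-\sum_{i\le j-2}C_{ij}\frac{y_i}{\sigma_i}\circ g_j.$$

We have $W_1=0$, and $W_{r-1}=0$ because $g_r=\phi_r=0$. Summing over $j$ gives $T_h(\gamma)=0$. □

**Lemma 3.3.** *Let $h$ be homogeneous of degree $D\ge3$. If $T_h(\gamma)=0$ for every full vector of every principal subspace, then $h$ is admissible.*

**Proof.** On a principal subspace $E$, the function $T_h$ depends only on $h|_E$. In Steps I–IV we fix $E$ and identify it with $\mathbb R^r$. All quantities in (3.1)–(3.3) are rational in $\gamma$, so the identities extend to $\gamma\in\mathbb C^r$, with transposes and no complex conjugation.

*Step I. A pole of $g_1$ alone.* Put

$$m_l=\gamma^TH^l\gamma,\qquad \Delta_k^{(l)}=\det(m_{i+j+l})_{0\le i,j<k},\qquad Q=\{\gamma\in\mathbb C^r\mid m_1=0\}.$$

The cone $Q$ is irreducible because $r\ge3$. We have $g_k=P_k(H)\gamma$, where $P_k$ has degree at most $k$ and $P_k(0)=1$. Its other coefficients solve the equations $\gamma^TH^ig_k=0$, $i<k$, whose determinant is $\Delta_k^{(1)}$. The Gram formula for a squared distance and the Desnanot–Jacobi identity give

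$$\tau_k=\frac{\Delta_{k+1}^{(-1)}}{\Delta_k^{(1)}},\qquad \sigma_k=\frac{(\Delta_{k+1}^{(0)})^2}{\Delta_k^{(1)}\Delta_{k+1}^{(1)}}.$$

If $\gamma$ has exactly $k$ nonzero coordinates, then $\Delta_k^{(l)}$ is a nonzero multiple of a squared Vandermonde determinant. Such points exist on $Q$ for $2\le k\le r$.

Call $\bar\gamma\in Q$ *regular* if its coordinates, $m_0$, $m_2$, and all $\Delta_k^{(l)}$ with $2\le k\le r$ and $|l|\le1$ are nonzero. By irreducibility, regular points are dense in $Q$.

Let $\gamma\notin Q$ tend to a regular point $\bar\gamma$. Put $t=m_0/m_1$ and $v=H\bar\gamma$, so that $|t|\to\infty$ and $\mu(v)=0$. Every $g_k$ with $k\ne1$ has a finite limit, and $\tau_2,\sigma_2,\dots,\sigma_{r-1}$ have nonzero limits. On the other hand, $g_1=\gamma-tH\gamma$, and

$$\sigma_0=tm_0,\qquad \mu(g_1)=-tm_0+O(1),\qquad\sigma_1=-tm_0+O(1),\qquad\nu(g_1)\sim t^2m_2.$$

*Step II. Bounds on $C_{0j}$.* In (3.3), the terms with $i\ge2$ stay bounded. For $j\geq 3$ so does $C_{0j}+C_{1j}$, since $g_1$ and $\rho_1$ cancel in this sum. The vector $y_1/\sigma_1$ is bounded too. Using (3.2), the equation $T_h=0$ becomes

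$$C_{02}\,\frac{y_0}{\sigma_0}\circ g_2+\sum_{j=3}^{r-1}\frac{C_{0j}}t\;\frac{tHg_1}{\nu(g_1)}\circ g_j=O(1).\tag{3.7}$$

The vectors in (3.7) tend to nonzero multiples of $v\circ g_2$ and $(Hv)\circ g_j$. After coordinatewise division by $Hv$, these limits become $Bg_2,g_3,\dots,g_{r-1}$.

These vectors are independent. Indeed, $y_2,\dots,y_{r-1}$ are independent because $(y_i^TBy_j)_{i,j\ge2}$ is diagonal and nonsingular. Hence $g_3,\dots,g_{r-1}$ are independent. They are orthogonal to $g_2$, whereas $g_2^TBg_2=\tau_2\ne0$. It follows from (3.7) that

$$C_{02}=O(1),\qquad C_{0j}=O(t)\quad(3\le j<r).\tag{3.8}$$

*Step III. The leading pole.* Suppose that $h\ne0$. Write $h=\mu^e\bar h$, where $\mu$ does not divide $\bar h$, and let $d=\deg\bar h$. If $d=0$, then $h$ is admissible. Otherwise put $N=e+d-1$. Since $2e+d\ge3$, either $e=d=1$ or $N\ge2$.

Let $e=d=1$, so that $\bar h(\gamma)=c^T\gamma$ with $c\neq0$. By Lemma 3.1 we may replace each $\rho_i$ by $\tau_ic$. Then $\omega_{0j}=\sigma_0c^Ty_j-\sigma_jc^Ty_0$, and (3.2) gives

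$$\nu(g_2)\,C_{02}=-\sigma_0\,c^THg_2 .$$

By (3.8), $c^THP_2(H)\bar\gamma=0$ at every regular point. Changing signs of coordinates preserves both regularity and $P_2$. Hence $c_iP_2(\lambda_i)=0$ for each $i$.

However, $P_2(\lambda_i)$ does not vanish identically on $Q$. At a point supported on two other coordinates, the roots of $P_2$ are the two corresponding eigenvalues. Thus $c=0$, and this case cannot occur.

Let $N\ge2$. By Lemma 3.1 we may replace $\rho_1$ by

$$\mu(g_1)^e\nabla\bar h(g_1)=t^N\big(K\nabla\bar h(v)+o(1)\big),\qquad K\ne0.$$

With this replacement,

$$\omega_{01}=-(g_2-g_0)^T\rho_1+O(t),\qquad \omega_{0j}=-y_j^T\rho_1+O(t)\quad(j\ge2).$$

Hence $\omega_{01}/\sigma_1=O(t^{N-1})$. By (3.8), $\omega_{0j}/\sigma_j-\omega_{01}/\sigma_1=O(t)$. Dividing by $t^N$, we obtain $y_j^T\nabla\bar h(v)=0$ in the limit, for $2\le j<r$.

These $r-2$ independent vectors $y_j$ are orthogonal to the independent vectors $\bar\gamma=Bv$ and $H\bar\gamma=v$. Therefore

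$$\nabla\bar h(v)\in\operatorname{span}\{Bv,v\}\tag{3.9}$$

on an open dense subset of the cone $\{\mu=0\}$.

*Step IV. Integration on the cone.* By Euler's identity, the coefficient of $v$ in (3.9) is $d\,\bar h(v)/\nu(v)$. The gradient of $\bar h^2/\nu^d$ is thus a multiple of $Bv$, so this function is locally constant on the cone. By irreducibility, $\mu$ divides $\bar h^2-\kappa\nu^d$ for some constant $\kappa\ne0$.

There is a point with three nonzero coordinates at which $\mu=\nu=0$. The gradients of $\mu$ and $\nu$ are independent there, so $\nu$ is a local coordinate on the cone. An odd power of a coordinate is not a square, so $d$ is even.

Since $\mu$ is prime, it divides $\bar h-c\,\nu^{d/2}$ for some constant $c$. Taking real parts, we may assume that $c$ is real. The polynomial $h-c\,\mu^e\nu^{d/2}$ is divisible by $\mu^{e+1}$, and it still satisfies the hypothesis by Lemma 3.1. Repeating the argument finitely often shows that $h|_E$ is a polynomial in $\mu$ and $\nu$.

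*Step V. Independence of $E$.* Two principal subspaces that differ in one basis vector share a coordinate plane. On that plane $\mu$ and $\nu$ are algebraically independent, so the two polynomials agree. Any two principal subspaces are joined by such changes, and every vector lies in one of them. Hence $h$ is admissible. □

We now return to $f$ and denote its optimal iterates by $\hat x_k$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and that $\nabla^2f(x^*)$ has $r\ge3$ distinct eigenvalues. Suppose that some Taylor term of $f^*$ of degree at least three is not admissible, and let $D$ be the least such degree. Then there are $\gamma\neq0$ and $c,C>0$ such that, for all small $\varepsilon>0$ and $x_0=\nabla f^*(\varepsilon\gamma)$:*

*(a) the memory gradient method satisfies $c\varepsilon^{D-1}\le\|x_r-x^*\|\le C\varepsilon^{D-1}$;*

*(b) every sequence $\tilde x_k$ of the form (1.2), with any scalars, satisfies $\max_{k\le r}\|\tilde x_k-\hat x_k\|\ge c\varepsilon^{D-1}$.*

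**Proof.** By Lemma 3.3 there is a full vector $\gamma$ with $T_{h_D}(\gamma)\ne0$. Consider the family

$$\Psi_{\varepsilon,\eta}=\tfrac12\mu+\sum_{3\le j<D}\varepsilon^{j-2}h_j+\eta R_\varepsilon,$$

where $\varepsilon^DR_\varepsilon(\xi)$ is the Taylor remainder of $f^*(\varepsilon\xi)$ after degree $D-1$. The function $R_\varepsilon(\xi)$ is smooth in $(\varepsilon,\xi)$, and $R_0=h_D$. For small parameters, $\Psi_{\varepsilon,\eta}$ is strongly convex on a large fixed ball. For $\eta=\varepsilon^{D-2}$ it is the conjugate of the rescaled objective $\varepsilon^{-2}f(\varepsilon x)$.

Run the memory gradient method on the conjugate of $\Psi_{\varepsilon,\eta}$, from the gradient $\gamma$. The iterates up to $x_r$ are smooth in $(\varepsilon,\eta)$ near $(0,0)$. Put $J(\varepsilon,\eta)=(g_r^Ts_i)_{i<r}$.

For $\eta=0$ the objective is biradial with matrix $B$, so $g_r=0$ by Theorem 2.1(b). Hence $g_r=O(\eta)$, and

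$$J(\varepsilon,\eta)=\eta\,\big(\partial_\eta J(0,0)+o(1)\big).$$

Lemma 3.2 shows that $\partial_\eta J(0,0)\ne0$. Thus $\|g_r\|$ has exact order $\eta$. Setting $\eta=\varepsilon^{D-2}$ and undoing the scaling proves (a).

Suppose that (b) fails. Then, in the rescaled variables, $\tilde x_k-\hat x_k=o(\eta)$ for $k\le r$ along a sequence $\varepsilon\to0$. We show by induction that also $x_k-\hat x_k=o(\eta)$.

If this holds up to $k<r$, the planes $x_k+\operatorname{span}\{g_k,s_{k-1}\}$ of the three sequences agree up to $o(\eta)$ on bounded sets. (For $k=0$ they are lines.) The point $\tilde x_{k+1}$ lies in its own plane, and $g(\hat x_{k+1})$ is orthogonal to the plane of the optimal sequence. So $\hat x_{k+1}$ is within $o(\eta)$ of the memory gradient plane, and its gradient has a component $o(\eta)$ along that plane. Strong convexity gives $x_{k+1}-\hat x_{k+1}=o(\eta)$.

Since $g(\hat x_r)$ is orthogonal to all earlier optimal steps, we get $J=o(\eta)$, a contradiction. □

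If $\nabla^3f(x^*)\ne0$, then $D=3$. In that case no modified secant equation, however accurate, keeps the iterates within $o(\|x_0-x^*\|^2)$ of the optimal ones from all starting points. Our main theorem follows.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, that $f$ is real analytic, and that $H=\nabla^2f(x^*)$ has $r\ge3$ distinct eigenvalues. The following are equivalent.*

*(i) For every $x_0$ near $x^*$, some choice of the scalars in (1.2) gives optimal iterates.*

*(ii) For every $x_0$ near $x^*$, the memory gradient method reaches $x^*$ within $r$ steps.*

*(iii) Every Taylor term of $f^*$ at $0$ of degree at least three is a polynomial in $\gamma^TH^{-1}\gamma$ and $\gamma^T\gamma$.*

*(iv) The function $f$ is biradial on $\Omega$, with $B=H^{-1}$.*

*When they hold, (i) and (ii) hold for every $x_0\in\Omega$.*

**Proof.** By Theorem 2.1, (iv) implies (i) and (ii) on all of $\Omega$. By Theorem 3.1, each of (i) and (ii) implies (iii).

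Assume (iii), with $x^*=0$. Then $x$, $Bg(x)$ and $g(x)$ are linearly dependent near $0$, and hence on $\Omega$ by analyticity. This gives (2.2) wherever $g(x)$ and $Bg(x)$ are independent. The case $g(x)=0$ is trivial.

Suppose finally that $g(x)$ is an eigenvector of $B$, and let $w$ be an eigenvector for another eigenvalue. For small $t\neq0$, the point $\nabla f^*(g(x)+tw)$ lies in $\operatorname{span}\{g(x),w\}$. Letting $t\to0$, so does $x$. Using two different eigenvalues for $w$, we get $x\in\operatorname{span}\{g(x)\}$. □

**Remarks.** As in [17], some condition on the spectrum is needed. For $n=2$ every function satisfies (i). For an example with $n=5$, take $f(X)=\frac12\operatorname{tr}X^2+\operatorname{tr}X^3$ near $0$ on the traceless symmetric $3\times3$ matrices. The iterates stay in the plane of matrices that are diagonal in an eigenbasis of $X_0$. Thus (i) holds although (iii) fails.

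## 4. Termination under every preconditioner

Theorem 3.2 does not exclude termination through iterates that are not optimal. We now show that termination forces optimality when it is required in all linear coordinate systems. This requirement is natural for the model classes of [11–16], which are invariant under linear changes of variables. Such a change amounts to using a symmetric positive definite preconditioner $M$. Assumption 2 holds throughout this section.

A *method with $m$ stored vectors* produces, for each $M$ and $x_0\in\Omega$, subspaces and iterates with

$$S_0=\{0\},\qquad S_{k+1}\subseteq S_k+\mathbb RMg_k,\qquad\dim S_{k+1}\le m,\qquad x_{k+1}=\arg\min_{x_k+S_{k+1}}f .$$

The choice of $S_{k+1}$ may depend on $f$ and $x_0$ in any way, but on $M$ only through $Mg_0,\dots,Mg_k$. The method is *terminating* if $x_n=x^*$ for all $M$ and $x_0$.

The case $m=1$ covers (1.2) with exact line searches and any formula built from function values and inner products of steps and gradients. In particular it covers the formulas of [10].

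Let $p(f)$ be the least dimension of a subspace $W$ for which there are a symmetric positive definite $H$ and a positive function $c$ with

$$g(x)-c(x)H(x-x^*)\in W,\qquad x\in\Omega.\tag{4.1}$$

Condition (4.1) says that $f$ is a function of one quadratic and $\dim W$ linear forms. Extended quadratics are the functions with $p=0$, and extended conic functions have $p\le1$.

Put $G_k=\operatorname{span}\{g_0,\dots,g_{k-1}\}$ and $V_k=x_0+MG_k$. The first lemma uses a resisting oracle in the sense of [20].

**Lemma 4.1.** *For a terminating method, if $k<n$ and $x^*\notin V_k$, then $x_k$ minimizes $f$ on $V_k$.*

**Proof.** Fix $x_0$, and call $(M,k)$ *unfinished* if $x^*\notin V_k$. We have $\mathbb R^n=MG_k\oplus G_k^\perp$ and $S_k\subseteq MG_k$. Write $Mg_k=u+v$, with $u\in MG_k$ and $v\in G_k^\perp$.

Add to $M$ a small symmetric matrix with range in $G_k^\perp$. This leaves $x_0,\dots,x_k$, $S_k$, $V_k$ and $u$ unchanged. If $g_k\notin G_k$, it moves $v$ over a neighborhood in $G_k^\perp$. If moreover $(M,k)$ is unfinished and $\dim G_{k+1}<n$, then $(M,k+1)$ is unfinished for all $v$ outside one line. If $g_k\in G_k$, then $V_{k+1}=V_k$.

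It follows that $g_0,\dots,g_k$ are independent whenever $(M,k)$ is unfinished and $k<n$. Otherwise $\dim G_j<n$ for all $j\le n$, and successive perturbations would make $(M,n)$ unfinished.

We prove by downward induction on $k<n$ that every unfinished pair satisfies

$$u=0,\qquad x^*-x_k\in S_k+G_k^\perp .$$

For an open set of vectors $v$ we have $x^*-x_{k+1}\in S_{k+1}+G_{k+1}^\perp$. This holds by the induction hypothesis, or by termination if $k=n-1$. Hence

$$x^*-x_k\in S_k+t(u+v)+G_{k+1}^\perp$$

for some scalar $t$. Since $g_k\perp S_k$, we get $t\,g_k^T(u+v)=g_k^T(x^*-x_k)\ne0$. So $t$ takes at least two values as $v$ varies.

Let $w$ be the component of $x^*-x_k$ in $MG_k$. Then $w-tu\in S_k$ for two values of $t$, so $u,w\in S_k$. Writing $u=M\xi$ with $\xi\in G_k$, we have

$$0=g_k^Tu=\xi^T(u+v)=\xi^TM\xi.$$

Thus $u=0$, which means that $g_k\perp MG_k$. □

A *chain* is a sequence of distinct points $z_0,\dots,z_n=x^*$ in which each $z_j$ minimizes $f$ on the affine hull $Z_j$ of $z_0,\dots,z_j$. For a chain, write $g_j=g(z_j)$ and $s_j=z_{j+1}-z_j$. Then $g_j^Ts_i=0$ for $i<j$, and $g_j^Ts_j<0$ for $j<n$. So $(g_j)_{j<n}$ and $(s_j)_{j<n}$ are bases. Conversely, any complete flag of flats that meet $\Omega$ and have distinct minimizers gives a chain.

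**Lemma 4.2.** *If $f$ has a terminating method with $m$ stored vectors, then every chain satisfies*

$$\operatorname{rank}\,(g_i^Ts_j)_{0\le i\le k\le j<n}\le m\qquad\text{for each }k<n.$$

**Proof.** Take $x_0=z_0$ and $M=(\sum_{i<n}g_ig_i^T)^{-1}$, so that the $g_i$ are $M$-orthonormal. The vectors $Mg_0,\dots,Mg_{j-1}$ span the orthogonal complement of $g_j,\dots,g_{n-1}$, and so do $s_0,\dots,s_{j-1}$. By Lemma 4.1 and induction, $V_j=Z_j$ and $x_j=z_j$.

For $j\ge k$ we therefore have $s_j\in S_{k+1}+\operatorname{span}\{Mg_l\mid l>k\}$. The second summand is orthogonal to $g_0,\dots,g_k$, which gives the bound. □

The next proof includes a classical differential form of the fundamental theorem of projective geometry.

**Lemma 4.3.** *Let $\Pi$ be the orthogonal projector onto $W^\perp$, where $N=\dim W^\perp\ge3$. If the values of $\Pi g$ on every line span at most two dimensions, then (4.1) holds with $H=\nabla^2f(x^*)$.*

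**Proof.** Near a point where $\Pi g\neq0$, divide the other $N-1$ coordinates of $\Pi g$ by a nonzero one. This gives a submersion $\psi$ that maps segments into lines. Thus $\psi''(u,u)$ is parallel to $\psi'u$ for every $u$. The components of $\psi'$ are at least two independent linear forms, so polynomial division gives a smooth one-form $\lambda$ with

$$\psi''(u,w)=\lambda(u)\psi'w+\lambda(w)\psi'u .$$

Put $\chi(u,w)=\partial_w\lambda(u)-\lambda(u)\lambda(w)$. The identity $\psi'''(u,u,w)=\psi'''(u,w,u)$ reads

$$2\chi(u,w)\psi'u=\chi(u,u)\psi'w+\chi(w,u)\psi'u .$$

Hence $2\chi(u,w)=\chi(w,u)$ for generic $u,w$, and so $\chi=0$. Locally, then, $\lambda=-\ell'/\ell$ for a positive function $\ell$ with $\ell''=0$ and $(\ell\psi)''=0$. Thus $\Pi g$ is locally parallel to a nonzero affine map $\Lambda$.

Two affine maps that are parallel on an open set, with nonconstant direction, differ by a constant factor. The zero set of $\Pi g$ is a submanifold of codimension $N$, so its complement is connected and dense. Hence one $\Lambda$ serves on all of $\Omega$. Expanding at $x^*$ shows that $\Lambda(x^*)=0$ and that $\Lambda'$ is a nonzero multiple of $\Pi H$.

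On each flat parallel to $W^\perp$, the restrictions of $f$ and of $q=\frac12(x-x^*)^TH(x-x^*)$ therefore have parallel gradients. Near the minimizer $z$ of the first restriction its gradient takes every direction, so the second gradient vanishes at $z$. At any other point $x$ of the flat, both gradients have positive inner product with $x-z$. This gives (4.1) with $c>0$. □

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that $n\ge3$.*

*(a) There is a terminating method with $2p(f)+1$ stored vectors.*

*(b) There is a terminating method with one stored vector if and only if $f$ is an extended quadratic.*

*(c) If $f$ is analytic and has a terminating method with $m$ stored vectors, then $p(f)\le7m$.*

**Proof.** (a) Take $x^*=0$ and write (4.1) as $g_i=c_iHx_i+P^Tw_i$, where $P$ has $p(f)$ rows. Let $S_k$ be the range of the matrix $U_k$ defined by

$$U_0=0,\qquad U_{k+1}=U_k+\frac{Mg_k}{g_k^TMg_k}\,\big(c_k,\ w_k^T,\ c_k(Px_k)^T\big).$$

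Suppose that $x_i$ minimizes $f$ on $V_i$ for $i\le k$, and that $g_k\ne0$. Let $x_k+s$ minimize $f$ on $V_{k+1}$, with data $\hat g,\hat c,\hat w$. Put $\xi=\hat w/\hat c-w_k/c_k$, so that

$$Hs=\hat g/\hat c-g_k/c_k-P^T\xi.$$

For $i\le k$, the vector $x_i-x_k$ is orthogonal to $\hat g$ and $g_k$. Therefore

$$g_i^Ts=c_i\,(x_k^THs+\xi^TPx_k)+w_i^TPs-c_i(Px_i)^T\xi .$$

Since $s=\sum_{i\le k}(g_i^Ts)Mg_i/(g_i^TMg_i)$, it follows that $s\in S_{k+1}$. By induction the gradients are $M$-orthogonal, and the method terminates.

(b) Sufficiency is part (a). For (b) and (c), fix $k$ with $1\le k<n$. For $t\le k$, let $R(t)$ be the largest rank, over all chains, of rows $t,\dots,k$ of the matrix in Lemma 4.2. Then $1=R(k)\le R(k-1)\le\dots\le m$. We claim that if $R(t-1)=R(t)$ and a chain attains $R(t)$, then

$$\dim\operatorname{span}g(Z_t\cap\Omega)\le k+m.\tag{4.2}$$

Indeed, any $x\in Z_t\cap\Omega$ other than $z_t$ minimizes $f$ on the hyperplane of $Z_t$ through $x$ orthogonal to $g(x)$. Continuing downward, we get a chain that ends with $x,z_t,\dots,z_n$. So the row $(g(x)^Ts_j)_{j\ge k}$ lies in the span of rows $t,\dots,k$. The $n-k$ vectors $s_j$ are independent, and (4.2) follows.

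For $m=1$, take $k=t=1$, so that every chain attains $R(1)$. Every line that meets $\Omega$ and misses $x^*$ is the flat $Z_1$ of a chain. To see this, enlarge each $Z_j$ with $j\le n-2$ by a direction that is not orthogonal to $g_j$ and does not bring in $x^*$. By (4.2), and by continuity for lines through $x^*$, Lemma 4.3 applies with $W=\{0\}$.

(c) Since $p(f)\le n$, we may assume that $n>7m$. Take $k=n-2m$. There is $t\in[k-m+1,k]$ with $R(t-1)=R(t)$. Minimizers depend continuously on flats, so the flags attaining $R(t)$ form an open set. Hence (4.2) holds for an open set of $t$-dimensional flats.

Dependence of the gradients at $k+m+1$ convex combinations of $t+1$ points is an analytic condition on the points and weights. Also, by analyticity, $g$ spans the same space on a flat as on a relatively open simplex in it. So (4.2) holds for all $t$-dimensional flats.

Let $L(j)$ be the largest dimension of $\operatorname{span}g(Z\cap\Omega)$ over flats $Z$ of dimension $j$. Then $L(0)=1$ and $L(t)\le k+m<n$. Since $g(\Omega)$ is open, $L(j+1)\ge L(j)+1$ for $j<t$. Thus $L(j)-j-1$ is nondecreasing for $j\le t$, with values between $0$ and $2m-2$.

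As $t\ge4m-2$, some $j\in\{0,2,\dots,4m-4\}$ satisfies $L(j+2)=L(j)+2$. Let $Z$ attain $L(j)$, and put $W=\operatorname{span}g(Z\cap\Omega)$. Then $\dim W\le6m-5$. Any line lies together with $Z$ in a flat of dimension $j+2$, so its gradients span at most two dimensions modulo $W$. Lemma 4.3 gives $p(f)\le6m-5$. □

## 5. Examples

Let $H$ be symmetric positive definite, $B=H^{-1}$ and $\|u\|_H^2=u^THu$. Let $\Psi$ be continuous and convex on $[0,\infty)^2$, and strictly increasing in each argument. Consider

$$f(x)=\min\{\Psi(\|u\|_H,\|w\|)\mid u+w=x-x^*\}.\tag{5.1}$$

Whenever this convex function is differentiable, it is biradial. Indeed, let $(u,w)$ attain the minimum at $x\neq x^*$. Replacing $u$ by a vector of no larger $H$-norm cannot increase $f$. By convexity, $u$ maximizes the inner product with $g(x)$ on its ellipsoid, so it is a multiple of $Bg(x)$. In the same way, $w$ is a multiple of $g(x)$.

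**Example 5.1 (the classical formulas).** If $\Psi(\sigma,\tau)=\frac12\sigma^2+\psi(\tau)$, then $g=Hu$ and $a\equiv1$. Since the gradients are orthogonal, (2.4) agrees with $\beta_k^{FR}$, $\beta_k^{PR}$ and $\beta_k^{HS}$. These three methods therefore terminate without modification, under exact line searches. A linear $\psi$ gives a Huber-type function, which is quadratic near $x^*$ and grows linearly at infinity.

The choice $\psi(\tau)=\frac34\tau^{4/3}$ gives an analytic function with $x-x^*=Bg+\|g\|^2g$. It is not an extended quadratic unless $B$ is a multiple of the identity. For $x^*=0$ and

$$B=\begin{pmatrix}11&6&2\\6&5&3\\2&3&5\end{pmatrix},$$

the following Fletcher–Reeves run can be checked by hand.

| $k$ | $x_k$ | $g_k$ | $\beta_k$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|---|
| 0 | $(60,18,6)$ | $(3,0,0)$ | | $(-3,0,0)$ | $16$ |
| 1 | $(12,18,6)$ | $(0,2,0)$ | $4/9$ | $(-4/3,-2,0)$ | $15/2$ |
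| 2 | $(2,3,6)$ | $(0,0,1)$ | $1/4$ | $(-1/3,-1/2,-1)$ | $6$ |
| 3 | $(0,0,0)$ | $(0,0,0)$ | | | |

**Example 5.2 (a formula with function values).** Let $\Psi(\sigma,\tau)=\sigma^l/l+\tau^2/(2\kappa)$, with $l\ge1$ and $\kappa>0$. Then $f$ is the Moreau envelope of $\|x-x^*\|_H^l/l$. Here $w=\kappa g$ and $a=\|u\|_H^{2-l}$, so (2.4) becomes

$$\beta_k=\left(\frac{f_k-\frac\kappa2\|g_k\|^2}{f_{k-1}-\frac\kappa2\|g_{k-1}\|^2}\right)^{2/l-1}\beta_k^{FR}.$$

With exact line searches this formula terminates within $n$ steps, without knowledge of $H$ or $x^*$.

## 6. Conclusions and future research

With exact line searches, a rescaled conjugate gradient parameter restores optimality and finite termination on all biradial functions. Among analytic functions whose Hessian is positive definite and has at least three distinct eigenvalues at the minimizer, no other function admits optimal iterates of the form (1.2) from all nearby starting points. For analytic functions with positive definite Hessian and $n\ge3$, termination under every preconditioner with exact subspace searches requires between $p(f)/7$ and $2p(f)+1$ stored vectors.

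Several questions remain. For smooth functions that are not analytic, Theorem 3.1 determines only the Taylor series. The case of one or two distinct eigenvalues is not classified, and we have not optimized the constant $7$. Our termination results assume exact arithmetic and exact searches. It would be useful to know whether estimates of the ratio $a_k/a_{k-1}$ improve methods that use the Wolfe conditions.
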